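# The Price of Unanticipated Changes in the Sequential Task Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms are often run over a sequence of tasks, with a human revising the reward, the policy class and the freedom to adapt between tasks. Minimizing regret within each task is known to explore too little. The right way to explore, however, depends on tasks that the learner has not yet seen.

We show that one number about the future suffices. Let OPT be the minimax total regret of a planner who is told the whole sequence in advance. In $d$-dimensional linear outcome models, including tabular contextual bandits, greedy least squares with a log-determinant bonus of weight $\lambda$ has regret $O(d\log(dT)(\lambda+\mathrm{OPT}^2/\lambda))$ on **every** task sequence with at most $T$ observations. Neither the factor $d$ nor the term $\mathrm{OPT}^2/\lambda$ can be avoided. We also give an instance-dependent coefficient that determines OPT up to a factor $O(d\log(dT))$. For every finite nonlinear class, the price of not knowing the future, measured in sample size, is the eluder dimension, up to logarithmic factors and a change of scale.

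## 1 Introduction

Data from one bandit deployment are routinely used to design the next. Xu, Zhang and Murphy (2024) showed that this creates a conflict when the reward or the policy class changes in between. On their hard instances, the cumulative regret (CR) of the first task and the simple regret (SR) of the second obey
$$
\sqrt{\mathbb E[\mathrm{CR}]}\;\mathbb E[\mathrm{SR}]=\Omega(1). \tag{1}
$$
They propose mixing in uniform exploration. They leave open an instance-dependent measure of the conflict, and a lower bound for many nonlinear tasks in terms of the eluder dimension. Jiang, Tang and Zhang (2026) obtain tight rates for $K$ arms and one reward shift that is known in advance. Related two-phase trade-offs are studied by Simchi-Levi and Wang (2023) and Qin and Russo (2024).

A practitioner faces a different question: how should one explore for the sequence of tasks that will actually occur, without knowing it? We study this by comparing two agents, neither of whom knows the outcome distribution.

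1. **The planner** is told every future reward, policy class and task length. Its minimax total regret on the sequence $\mathcal S$ is $\mathrm{OPT}(\mathcal S)$.
2. **The online learner** sees each task only when it begins.

The planner is a demanding benchmark. It buys only the information that will matter, and buys it in the task where it is cheapest. Its regret can be constant, linear, or of any order in between.

**Unanticipated changes.** The closest earlier work is on partial monitoring with contexts. Kirschner, Lattimore and Krause (2020) give rates when each context satisfies an observability condition, or when contexts follow a known distribution. They leave adaptation to an arbitrary sequence for future work. Hao, Lattimore and Qin (2022) show that planning only for the current context is myopic, and their remedy also uses the context distribution. Balagopalan et al. (2026) treat contextual partial monitoring with general function approximation. Comparison with a learner who knows the input sequence goes back to Ben-David, Kushilevitz and Mansour (1997) in supervised learning. We know of no earlier guarantee relative to $\mathrm{OPT}(\mathcal S)$ for arbitrary sequences of bandit tasks.

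**Main contribution.** For linear outcome models, we give an online algorithm with one parameter $\lambda$ that satisfies
$$
\mathbb E[\mathrm{Reg}]=O\!\left(d\log(2dT)\left(\lambda+\frac{\mathrm{OPT}(\mathcal S)^2}{\lambda}\right)\right)\quad\text{for every sequence }\mathcal S \tag{2}
$$
(Theorem 2). Adaptive and fixed-policy tasks may be interleaved freely, and no observability condition is imposed. A high-probability version holds when the human chooses tasks after looking at the data.

Given only the order of magnitude of OPT, the learner is therefore within $\tilde O(d)$ of the planner. Theorem 3 shows that this ratio is optimal up to the logarithm, and that no bounded ratio is possible without such advice. The proof goes through an instance-dependent coefficient that also bounds every planner from below (Theorem 1). Theorem 4 gives upper and lower bounds in terms of the eluder dimension for every finite nonlinear class.

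In short, *the learner needs to know how much is at stake in later tasks, but it does not need to know what those tasks are.*

## 2 Problem Setup

**Notations.** We write $\|x\|_V^2=x^\top Vx$, and $\preceq$ for the semidefinite order. The Euclidean ball of radius $r$ is $\mathbb B(r)$. Constants hidden by $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms.

**Outcome model.** Let $\mathcal Z$ be a compact metric space of context–action pairs. The unknown parameter $\theta$ lies in a set $\Theta$ with $\mathbb B(1)\subseteq\Theta\subseteq\mathbb B(\sqrt d)$ in $\mathbb R^d$. The outcome at $z$ is a vector $Y\sim P_\theta(z)$ with mean $\Phi(z)\theta$, where $\Phi$ is known and continuous with $\|\Phi(z)\|_{\rm op}\le1$. We assume:

- **(A1)** $\mathbb E\exp\langle w,Y-\Phi(z)\theta\rangle\le\exp(\|w\|^2/2)$ for all $w$.
- **(A2)** $\mathrm{KL}(P_\theta(z)\|P_{\theta'}(z))\le2\|\Phi(z)(\theta-\theta')\|^2$ for $\theta,\theta'\in\mathbb B(1/2)$.

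Both hold for standard Gaussian noise and for independent $\pm1$-valued outcomes. A tabular contextual bandit with $m$ outcomes has $d=m|\mathcal X||\mathcal A|$ and $\Theta=[-1,1]^d$.

**Sequential task learning paradigm.** As in Xu et al., the current task's context distribution is known. We can thus identify a policy with its occupancy measure on $\mathcal Z$.

**Definition 1 (Task).** Task $t$ consists of a nonempty closed convex set $\Pi_t$ of distributions on $\mathcal Z$, a continuous affine map $u_t:\Pi_t\to\mathbb R^d$, and an integer $n_t\ge0$. The learner sees the task, chooses $\pi_t\in\Pi_t$, and earns total mean reward $\langle\theta,u_t(\pi_t)\rangle$. It then observes $n_t$ independent pairs $(z,Y)$ with $z\sim\pi_t$.

A sequence $\mathcal S$ has $N$ tasks with $\sum_tn_t\le T$, where $T\geq1$ is known. A *plan* is an element $q\in\Pi_1\times\dots\times\Pi_N$. The information of a policy is
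$$
J_t(\pi)=n_t\,\mathbb E_{z\sim\pi}[\Phi(z)^\top\Phi(z)].
$$

**Definition 2 (Regret and benchmark).** Let
$$
\Delta_t(\pi;\theta)=\max_{\pi'\in\Pi_t}\langle\theta,u_t(\pi')-u_t(\pi)\rangle,\qquad \mathrm{Reg}_t(q;\theta)=\sum_{s\le t}\Delta_s(q_s;\theta).
$$
The learner's regret is $\mathrm{Reg}=\sum_{t\le N}\Delta_t(\pi_t;\theta)$. The benchmark is
$$
\mathrm{OPT}(\mathcal S)=\inf_L\sup_{\theta\in\Theta}\mathbb E^L_\theta[\mathrm{Reg}],
$$
where $L$ ranges over all adaptive, randomized algorithms that know $\mathcal S$. We call these algorithms planners.

**Remark 1.** We say that tasks are *chosen adaptively* if task $t$ may depend on $\theta$ and on everything that happened earlier. In that case $\mathrm{OPT}(\mathcal S)$ refers to the realized list of tasks, regarded as fixed.

**Examples of task sequences.**

1. **Fixed-policy tasks.** Running one policy for $n_t$ steps with reward $\langle w_t,Y\rangle$ gives $u_t(\pi)=n_t\mathbb E_\pi[\Phi(z)^\top w_t]$. Both $w_t$ and $\Pi_t$ may change freely.
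2. **Adaptive tasks.** An adaptive task of length $n$ is $n$ tasks of length one. Contexts may then be arbitrary, since each realized context defines a task.
3. **The two-task problem.** An adaptive task followed by a deployment of weight $T'$ with $n_t=0$ has total regret $\mathrm{CR}+T'\,\mathrm{SR}$.

## 3 Minimax Lower Bound

We first measure how hard a given sequence is near a given instance. Let $G_t(\theta)=\sum_{s\le t}\max_{\pi\in\Pi_s}\langle\theta,u_s(\pi)\rangle$ be the optimal value of the first $t$ tasks. Define
$$
\Psi_t(\theta,\xi)=G_t(\theta+\xi)+G_t(\theta-\xi)-2G_t(\theta),\qquad M_t(q)=I+\sum_{s<t}J_s(q_s).
$$
Here $\Psi_t$ is the cost of confusing $\theta+\xi$ with $\theta-\xi$, and $M_t(q)$ is the information that $q$ collects before task $t$.

**Definition 3 (Trade-off coefficient).**
$$
\mathrm{TC}_{\mathcal S}(\theta)=\min_q\;\max\Big\{\mathrm{Reg}_N(q;\theta),\ \max_{t\le N}\ \max_{\|\xi\|_{M_t(q)}\le1/4}\Psi_t(\theta,\xi)\Big\}.
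$$
The minimum exists by continuity and compactness. We write $\mathrm{TC}^*_{\mathcal S}=\sup_{\|\theta\|\le1/4}\mathrm{TC}_{\mathcal S}(\theta)$.

**Theorem 1.** *For every sequence $\mathcal S$, every planner and every $\|\theta\|\le1/4$,*
$$
\sup_{\|\theta'-\theta\|\le1/4}\mathbb E_{\theta'}[\mathrm{Reg}]\ge\tfrac14\mathrm{TC}_{\mathcal S}(\theta).
$$
*In particular, $\mathrm{TC}^*_{\mathcal S}\le4\,\mathrm{OPT}(\mathcal S)$.*

**Discussion.** The coefficient balances what a plan pays for data against the worst confusion that those data leave unresolved. It involves only non-adaptive plans. It is related to the modulus of continuity of Donoho and Liu (1991) and to the constrained decision-estimation coefficient of Foster, Golowich and Han (2023). Unlike those quantities, it accounts for when information is available and when it is needed.

Consider the two-armed reward-change example of Xu et al. One arm is worse by $g$ on the first outcome, and the arms tie on the second. A plan that pulls the worse arm $n$ times leaves its second outcome uncertain by $1/(4\sqrt{1+n})$. Hence
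$$
\mathrm{TC}_{\mathcal S}(\theta)\ge\min_{0\le n\le T}\max\Big\{gn,\ \frac{T'}{4\sqrt{1+n}}\Big\},
$$
which gives the $T'^{2/3}$ and $T'/\sqrt T$ terms of their lower bound.

## 4 Optimal Level of Exploration

Set $\gamma=2\log(2dT)$ and $\Gamma=d\gamma$. Before task $t$, form the ridge estimate from all pairs $(z,Y)$ observed so far:
$$
V_t=\gamma I+\sum\Phi(z)^\top\Phi(z),\qquad\hat\theta_t=V_t^{-1}\sum\Phi(z)^\top Y.
$$
Let $\bar V_t=\gamma I+\sum_{s<t}J_s(\pi_s)$. The algorithm solves one concave program per task:
$$
\pi_t\in\arg\max_{\pi\in\Pi_t}\ \langle\hat\theta_t,u_t(\pi)\rangle+\lambda\log\det\big(\bar V_t+J_t(\pi)\big). \tag{3}
$$

Bonuses of this kind are familiar. For a single pull of an arm with $n$ earlier pulls, (3) gives a bonus of about $\lambda/n$, as in Kolter and Ng (2009). Foster et al. (2020) use a log-determinant barrier for contextual bandits. What is new is the following guarantee, which is our main theorem.

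**Theorem 2.** *Run (3) with any $\lambda>0$, and let $\theta\in\Theta$.*

*(a) Let the tasks be chosen adaptively. For every $B\ge\lambda$, with $\kappa=256\,\Gamma B/\lambda$,*
$$
\mathbb P_\theta\Big(\mathrm{TC}_{\mathcal S}(\theta/\kappa)\le B\ \text{ and }\ \mathrm{Reg}>1024\,\Gamma B^2/\lambda\Big)\le\frac1T.
$$
*The condition $\mathrm{TC}_{\mathcal S}(\theta/\kappa)\le B$ holds whenever $\mathrm{OPT}(\mathcal S)\le B/4$.*

*(b) For every fixed sequence $\mathcal S$, the bound (2) holds, and*
$$
\tfrac14\mathrm{TC}^*_{\mathcal S}\le\mathrm{OPT}(\mathcal S)\le O(\Gamma)\,\mathrm{TC}^*_{\mathcal S}.
$$

**Discussion.** The proof does not bound regret task by task, because the worst parameter differs from one task to another. Instead, it consults the planner at the shrunken parameter $\theta/\kappa$. The optimal policies there are the same as at $\theta$, but the learner's mistakes look $\kappa$ times smaller. This confines the learner's *cumulative* deviation to an ellipsoid set by the planner's information. Summation by parts then reduces the estimation error to a variance term, which the bonus cancels.

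For two tasks, the theorem says that a single data set is nearly Pareto-optimal for every second task.

**Corollary 1.** *Run (3) with $\lambda=B$ on an adaptive first task of length $T$. Take any second task and any $\epsilon>0$ for which some algorithm that knows that task has worst-case $\mathbb E[\mathrm{CR}]\le B$ and worst-case $\mathbb E[\mathrm{SR}]\le\epsilon$. Then (3), followed by the greedy policy for the final estimate, has $\mathbb E[\mathrm{CR}]=O(\Gamma B)$ and $\mathbb E[\mathrm{SR}]=O(\Gamma\epsilon)$.*

To see this, give the second task weight $B/\epsilon$ and no recorded outcomes. Then $\mathrm{OPT}\le2B$, and (3) is greedy on that task.

## 5 Study on the Value of Knowing the Future

Both losses in (2) are necessary. The online algorithms below may know the family of sequences and all the parameters in the statement.

**Theorem 3.** *Let $\Theta=[-1,1]^d$, with standard Gaussian noise.*

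*(a) For every $d\ge2$ and $B>0$, there is a family of sequences with $T\le37d^6$ and $\mathrm{OPT}\le B$ such that every online algorithm has worst-case expected regret at least $(d-1)B/9$ on one of them.*

*(b) Let $d=2$ and $B\ge R\ge\varepsilon>0$. There is a sequence $\mathcal S$ with a prefix $\mathcal S'$ such that $\mathrm{OPT}(\mathcal S')\le\varepsilon$, $\mathrm{OPT}(\mathcal S)\le5B$, and the following holds. Every online algorithm with worst-case expected regret at most $R$ on $\mathcal S'$ has worst-case expected regret at least $B^2/(40R)$ on $\mathcal S$.*

By Theorems 2 and 3(a), the best ratio to the planner is $d$ up to a logarithm when the scale of OPT is known. Part (b) is a counterpart of (1) relative to the planner. A learner that spends at most $R$ on an easy prefix can lose a factor of order $B/R$ later. Since $B$ is arbitrary, no algorithm has a bounded ratio without advice.

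### 5.1 Lower bound construction

**Case (a): the future shows which mistakes matter.** The learner guesses the signs of $d-1$ coordinates in turn, and each is measured after the guess. Later tasks are hard only if the earlier coordinates follow a certain pattern. The planner reads this pattern from the task list and bets on it. It loses at most once, because a departure from the pattern makes all later tasks easy. The online learner can only guess.

**Case (b): information is sold before its use is known.** The prefix sells measurements of a coordinate that is irrelevant to its own reward. A deployment that depends on that coordinate may or may not follow.

## 6 Extending to Non-linear Tasks

**Nonlinear tasks.** Let the outcome at $z$ be $f(z)$ plus standard Gaussian noise, for an unknown $f\in\mathcal F\subseteq[0,1]^{\mathcal Z}$. Add a blank point $\perp$ with $f(\perp)=0$ for all $f$.

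A task is now a finite menu of options. Each option $a$ has a measurement point $z(a)\in\mathcal Z\cup\{\perp\}$ and a mean reward that is an arbitrary known function of $f$. The learner chooses a distribution $p_t$, draws $a_t\sim p_t$, and observes one outcome at $z(a_t)$. This covers adaptive tasks with changing rewards and action sets, as well as deployments whose outcomes are not recorded.

We allow at most $T\ge3$ tasks, with gaps $\Delta_t(a;f)\le T$. Functions of $a$ are extended linearly to distributions, and $\mathrm{Reg}=\sum_t\Delta_t(p_t;f)$.

A general class cannot be rescaled as in Section 4, so we measure the planner's advantage in data as well as in regret. Let $\mathrm{OPT}_v(\mathcal S)$ be the minimax regret of a planner whose noise has variance $v\ge1$. Such a planner needs $v$ observations to match one of the learner's.

**Definition 4 (Eluder dimension).** $\dim_E(\mathcal F,\epsilon)$ is the largest $D$ such that, for some $\epsilon'\ge\epsilon$, there are $f_0,\dots,f_D\in\mathcal F$ and $z_1,\dots,z_D$ with
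$$
|(f_i-f_0)(z_i)|>\epsilon',\qquad\sum_{j<i}(f_i-f_0)^2(z_j)\le\epsilon'^2\qquad(1\le i\le D).
$$

This is the dimension of Russo and Van Roy (2013) in the centered form of Foster et al. (2021), who relate it to gap-dependent regret.

**Theorem 4.**

*(a) Let $\mathcal F$ be finite, $\ell=\log(2|\mathcal F|T^2)$ and*
$$
v=2040\big(\dim_E(\mathcal F,T^{-1/2})+1\big)\,\ell\log^2T.
$$
*For every $B\ge1$, there is an online algorithm with expected regret at most $197\,\ell B$ on every sequence with $\mathrm{OPT}_v\le B$.*

*(b) Let $\mathcal F$ be any class and $v,\rho\ge1$. Suppose an online algorithm has worst-case expected regret at most $\rho$ on every sequence with $\mathrm{OPT}_v\le1$. Then for every $\epsilon\in(0,1)$,*
$$
12288\,v\rho^3\ge\min\{\dim_E(\mathcal F,\epsilon),\lfloor\epsilon\sqrt T\rfloor\}.
$$

**Discussion.** To match the planner's regret up to logarithms, a data advantage equal to the eluder dimension is both sufficient and necessary, up to logarithms and the difference in scale. This holds class by class.

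Part (b) with $v=1$ bounds the ordinary ratio. Take the zero function and the ReLU units $z\mapsto(\langle w,z\rangle-\frac12)_+$, with $w$ and $z$ on the unit sphere of $\mathbb R^d$. A packing of the sphere gives $\dim_E(\mathcal F,1/3)\ge e^{\Omega(d)}$ (see Dong, Yang and Ma, 2021). For large $T$, *every* online algorithm is therefore exponentially worse than the planner on some sequence. The negative result of Xu et al. for such networks concerns UCB alone.

## 7 Discussion

In linear models, a fixed price on information replaces knowledge of future tasks, at a cost of $d$ up to a logarithm. The trade-off coefficient says how hard a given sequence is, and no separate analysis is needed for each kind of task change. In nonlinear models, the eluder dimension takes the place of $d$.

**Limitations.** A logarithm separates Theorems 2 and 3(a), and the dependence on $d$ and on $\lambda$ is shown to be necessary separately rather than jointly. Theorem 2 uses rewards that are linear in $\theta$. Theorem 4(a) enumerates $\mathcal F$ and allows only one recorded outcome per policy update. We do not treat shifts in the outcome distribution or unknown state transitions.

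## A Proof of Theorem 1

Let $B$ be the supremum in the statement. Run the planner under $\theta$ and put $q_t=\mathbb E_\theta[\pi_t]\in\Pi_t$. Since $u_t$ is affine, $\mathrm{Reg}_N(q;\theta)\le B$.

Fix $t$ and $\xi$ with $\|\xi\|_{M_t(q)}\le1/4$. In particular, $\|\xi\|\le1/4$. Let $P$ and $P_\pm$ be the laws of the history up to the choice of $\pi_t$, under $\theta$ and $\theta\pm\xi$. The chain rule and (A2) give
$$
\mathrm{KL}(P\|P_\pm)\le2\sum_{s<t}\xi^\top J_s(q_s)\xi\le1/8.
$$
By Pinsker's inequality, each $P_\pm$ is within total variation $1/4$ of $P$. The measure $\min(P_+,P_-)$ therefore has mass at least $1/2$.

Every plan $p$ satisfies
$$
\mathrm{Reg}_t(p;\theta+\xi)+\mathrm{Reg}_t(p;\theta-\xi)=\Psi_t(\theta,\xi)+2\,\mathrm{Reg}_t(p;\theta)\ge\Psi_t(\theta,\xi).
$$
Integrating against $\min(P_+,P_-)$ gives $2B\ge\Psi_t(\theta,\xi)/2$. Thus $q$ shows that $\mathrm{TC}_{\mathcal S}(\theta)\le4B$. ∎

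## B Proof of Theorem 2

Write $e_t=\hat\theta_t-\theta$ and $D_t=V_t^{-1}-V_{t+1}^{-1}\succeq0$. Since $\gamma\ge1$, both $\log\det(V_t/\gamma)$ and $\log\det(\bar V_t/\gamma)$ are at most $d\log(2T)\le\Gamma/2$. We use Ville's inequality: a nonnegative supermartingale started at $x$ ever exceeds $x/\delta$ with probability at most $\delta$.

**Lemma 1.** *Suppose $q$ attains $\mathrm{TC}_{\mathcal S}(\theta_0)\le B$. For all plans $p,p'$ and all $t$,*
$$
\Big\|\sum_{s\le t}\big(u_s(p_s)-u_s(p_s')\big)\Big\|_{M_t(q)^{-1}}\le4\big(B+\mathrm{Reg}_t(p;\theta_0)+\mathrm{Reg}_t(p';\theta_0)\big).
$$

*Proof.* Call the sum $S$. Bound $G_t(\theta_0+\xi)$ below by the value of $p$, and $G_t(\theta_0-\xi)$ by the value of $p'$. This gives
$$
\Psi_t(\theta_0,\xi)\ge\langle\xi,S\rangle-\mathrm{Reg}_t(p;\theta_0)-\mathrm{Reg}_t(p';\theta_0).
$$
Maximize over $\|\xi\|_{M_t(q)}\le1/4$. ∎

**Lemma 2.** *With probability at least $1-1/(2T)$, $V_t\succeq\bar V_t/2$ for all $t$.*

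*Proof.* This is the matrix Chernoff argument. We use Lieb's inequality in the form given by Tropp (2012): for a fixed symmetric $H$ and a random symmetric $X$,
$$
\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.
$$
Let $X_j=\Phi(z_j)^\top\Phi(z_j)$ for the $j$th observation, and let $\mathbb E_j$ condition on everything before $z_j$ is drawn. Since $0\preceq X_j\preceq I$,
$$
\log\mathbb E_je^{-X_j}\preceq\mathbb E_je^{-X_j}-I\preceq-\tfrac12\mathbb E_jX_j.
$$
So $\operatorname{tr}\exp\sum_j(\frac12\mathbb E_jX_j-X_j)$ is a supermartingale started at $d$. Except with probability $de^{-\gamma/2}=1/(2T)$, all partial sums are $\preceq\frac\gamma2I$. At the end of each task, this is the claim. ∎

The next lemma shifts the method of mixtures (Abbasi-Yadkori et al., 2011) by a predictable vector.

**Lemma 3.** *Fix $\rho>0$. Let each $S_t\in\mathbb R^d$ be determined before the observations of task $t$ are drawn. With probability at least $1-1/(2T)$, for all $\tau$,*
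$$
\rho\sum_{t<\tau}\langle e_t-e_{t+1},S_t\rangle-\frac{\rho^2}2\sum_{t<\tau}\|S_t\|_{D_t}^2+\frac12\|e_\tau\|_{V_\tau}^2\le\frac54\Gamma.
$$

*Proof.* Let $X_\tau$ be the left side minus $\frac12\log\det(V_\tau/\gamma)$. We have $V_{t+1}e_{t+1}=V_te_t+\zeta_t$, where $\zeta_t$ is the sum of $\Phi(z)^\top(Y-\Phi(z)\theta)$ over task $t$. Define
$$
H(y,V)=\int_{\mathbb R^d}e^{\langle w,y\rangle-\|w\|_V^2/2}\,dw=(2\pi)^{d/2}(\det V)^{-1/2}e^{\|y\|^2_{V^{-1}}/2}.
$$
With $y=V_te_t-\rho S_t$, expanding the squares gives
$$
e^{X_{t+1}-X_t}=H(y+\zeta_t,V_{t+1})/H(y,V_t).
$$
Condition on the past and on the points $z$ drawn in task $t$. By (A1),
$$
\mathbb Ee^{\langle w,\zeta_t\rangle}\le\exp\big(\tfrac12\|w\|^2_{V_{t+1}-V_t}\big).
$$
By Fubini's theorem, $e^{X_t}$ is then a supermartingale. With the stated probability, $X_\tau\le X_1+\log(2T)$ for all $\tau$. Finally, $X_1=\gamma\|\theta\|^2/2\le\Gamma/2$, $\log(2T)\le\Gamma/2$, and the determinant term is at most $\Gamma/4$. ∎

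### B.1 Proof of part (a)

**Step 1: a predictable comparator.** Write $\Delta_t(\pi)=\Delta_t(\pi;\theta)$ and $w_t(\pi)=\operatorname{tr}(\bar V_{t+1}^{-1}J_t(\pi))\geq0$. Concavity of $\log\det$ gives
$$
\sum_tw_t(\pi_t)\le\log\det(\bar V_{N+1}/\gamma)\le\Gamma/2. \tag{4}
$$
Choose $\nu_t\in\arg\max_{\pi\in\Pi_t}\{\lambda w_t(\pi)-2\Delta_t(\pi)\}$, and set
$$
x_t=u_t(\pi_t)-u_t(\nu_t),\quad S_t=\sum_{s\le t}x_s,\quad r_t=\Delta_t(\pi_t)+\Delta_t(\nu_t),\quad R_t=\sum_{s\le t}r_s.
$$
These quantities are determined before the observations of task $t$, even when tasks are chosen adaptively.

Put $Z=20B$ and $\rho=\lambda/Z^2$. The conclusions of Lemmas 2 and 3 hold together with probability at least $1-1/T$. Fix such a trajectory, and suppose that $\mathrm{TC}_{\mathcal S}(\theta/\kappa)\le B$ on it. The rest of the proof is deterministic.

Let $q$ attain this coefficient and write $M_t=M_t(q)$. Regret is positively homogeneous in the parameter. So Definition 3 and Lemma 1 give
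$$
\sum_t\Delta_t(q_t)\le\kappa B,\qquad\|S_t\|_{M_t^{-1}}\le4(B+R_t/\kappa). \tag{5}
$$
First-order optimality of (3) in the direction of $\nu_t$ reads
$$
\Delta_t(\pi_t)-\Delta_t(\nu_t)+\lambda w_t(\nu_t)\le\lambda w_t(\pi_t)+\langle e_t,x_t\rangle.
$$
By the choice of $\nu_t$, this implies
$$
r_t+\lambda w_t(q_t)\le2\Delta_t(q_t)+\lambda w_t(\pi_t)+\langle e_t,x_t\rangle. \tag{6}
$$

**Step 2: stopping at the claimed bound.** Let $R=4\kappa B=1024\,\Gamma B^2/\lambda$. Suppose for a contradiction that $R_N>R$. Let $\tau$ be the first index with $R_\tau>R$, and choose $\alpha\in[0,1)$ with $R_{\tau-1}+\alpha r_\tau=R$. Put $S=(1-\alpha)S_{\tau-1}+\alpha S_\tau$. By (5), monotonicity of $M_t$ and the triangle inequality,
$$
\|S_t\|_{M_t^{-1}}\le Z\quad(t<\tau),\qquad\|S\|_{M_\tau^{-1}}\le Z. \tag{7}
$$
Sum (6) over $t<\tau$ and add $\alpha$ times (6) at $\tau$. With $W=\sum_{t<\tau}w_t(q_t)$, (4) and (5) give
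$$
R+\lambda W\le2\kappa B+\lambda\Gamma/2+E, \tag{8}
$$
where $E=\sum_{t<\tau}\langle e_t,x_t\rangle+\alpha\langle e_\tau,x_\tau\rangle$.

**Step 3: the estimation error.** Summation by parts gives
$$
E=\sum_{t<\tau}\langle e_t-e_{t+1},S_t\rangle+\langle e_\tau,S\rangle.
$$
Combine Lemma 3 with $\rho\langle e_\tau,S\rangle\le\frac12\|e_\tau\|^2_{V_\tau}+\frac{\rho^2}2\|S\|^2_{V_\tau^{-1}}$ to get
$$
E\le\frac{5\Gamma}{4\rho}+\frac\rho2\Big[\sum_{t<\tau}\|S_t\|_{D_t}^2+\|S\|^2_{V_\tau^{-1}}\Big].
$$
By (7), $S_tS_t^\top\preceq Z^2M_t$ and $SS^\top\preceq Z^2M_\tau$. The bracket is therefore at most $Z^2$ times
$$
\begin{aligned}
\sum_{t<\tau}\operatorname{tr}(M_tD_t)+\operatorname{tr}(M_\tau V_\tau^{-1})
&=\operatorname{tr}(V_1^{-1})+\sum_{t<\tau}\operatorname{tr}\big(J_t(q_t)V_{t+1}^{-1}\big)\\
&\le\Gamma+2W.
\end{aligned}
$$
The equality is another summation by parts. The inequality uses Lemma 2 and $d/\gamma\le\Gamma$. Substituting $\rho=\lambda/Z^2$ gives
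$$
E\le500\,\Gamma B^2/\lambda+\lambda\Gamma/2+\lambda W.
$$
The terms $\lambda W$ cancel in (8). Since $\lambda\le B$, we are left with
$$
512\,\Gamma B^2/\lambda=2\kappa B\le501\,\Gamma B^2/\lambda,
$$
a contradiction. Hence $\mathrm{Reg}\le R_N\le R$.

The last sentence of (a) follows from Theorem 1, because $\|\theta/\kappa\|\le1/4$. ∎

### B.2 Proof of part (b)

Write $C=\mathrm{TC}^*_{\mathcal S}$. Apply Lemma 1 at $\theta_0=0$, where all regrets vanish, and use $M_N(q)\preceq(1+T)I$. It follows that every plan has regret at most $4C\sqrt{d(1+T)}$ at every $\theta\in\Theta$. Part (a) with $B=\max\{\lambda,C\}$ now gives
$$
\mathbb E_\theta[\mathrm{Reg}]\le\frac{1024\,\Gamma B^2}\lambda+\frac{4C\sqrt{d(1+T)}}T=O\big(\Gamma(\lambda+C^2/\lambda)\big).
$$
Theorem 1 gives $C\le4\,\mathrm{OPT}$, which proves (2). Taking the infimum over $\lambda$ gives $\mathrm{OPT}=O(\Gamma C)$. ∎

## C Proof of Theorem 3

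In each task below, the policy class consists of all distributions on the listed arms.

### C.1 Proof of part (a)

Rescale rewards so that $B=9$. Put $k=d-1$ and $n=36k^5$, and let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis. For $s\in\{\pm1\}^k$, stage $j=1,\dots,k$ of the sequence $\mathcal S_s$ has two tasks.

1. The single arm $\mathbf e_{j-1}$ is observed $n$ times, with mean $\theta_{j-1}$. This incurs no regret.
2. One arm $a$ is chosen from $\{\pm\mathbf e_j\}\cup\{\pm k(\mathbf e_l-s_l\mathbf e_0):1\le l<j\}$. Its outcome $Y$ has mean $\langle\theta,a\rangle/(2k)$, and the reward is $2kY$.

We call the arms $\pm k(\mathbf e_l-s_l\mathbf e_0)$ *gates*. There are $k(n+1)\le37d^6$ observations.

**The online learner.** Draw $s$ uniformly and let $\theta=(1,s)$. Gates have mean reward $0$, and the best arm has mean reward $1$. Everything seen before the choice in stage $j$ is independent of $s_j$, so that choice has expected reward $0$. The average regret is thus $k=d-1$.

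**The planner.** Let $\hat\theta_l$ be the sample means, clipped to $[-1,1]$, and let $\eta=\max_{l<k}|\hat\theta_l-\theta_l|$. Then $\mathbb E\eta\le\sqrt{k/n}$. In stage $j$, the planner acts greedily, using $\hat\theta_l$ for $l<j$ and predicting $\theta_j$ by $s_j\hat\theta_0$.

Put $\delta_j=\theta_j-s_j\theta_0$. Let $j^*$ be the first index with $k|\delta_j|\ge2$, or $k$ if there is none.

For $j\le j^*$, each predicted reward is accurate to $|\delta_j|+2k\eta$. The regret of stage $j$ is therefore at most $2|\delta_j|+4k\eta$. Moreover, $\sum_{j\le j^*}2|\delta_j|\le4+4=8$.

For $j>j^*$, the best arm is a gate of value $g\ge2$. If the planner picks a gate, its regret is at most $4k\eta$. If it picks $\pm\mathbf e_j$, then $g-2k\eta\le1$, and its regret is at most $g+1\le3(g-1)\le6k\eta$.

Thus $\mathrm{OPT}(\mathcal S_s)\le8+6k^2\sqrt{k/n}=9$. ∎

### C.2 Proof of part (b)

Rescale so that $R=1$, and let $n=\lceil B^2\rceil$. The prefix $\mathcal S'$ begins with $n_0$ forced observations of $\theta_1$, where $(n+2B^2)/\sqrt{n_0}\le\varepsilon$. It continues with $n$ one-step tasks. Each offers *skip* ($\Phi=0$) or *buy* ($\Phi=I_2$), with reward $-Y_1$. The sequence $\mathcal S$ adds a deployment with mean reward $B^2\langle\theta,a\rangle$, for $a$ in the unit disc.

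**The planner.** Let $b$ be the clipped estimate of $\theta_1$ and put $\tilde\theta=(b,\theta_2)$. The regret of any plan is $(n+2B^2)$-Lipschitz in $\theta_1$. Evaluating regret at $\tilde\theta$ instead of $\theta$ therefore changes its expectation by at most $\varepsilon$. Acting greedily for $b$ gives $\mathrm{OPT}(\mathcal S')\le\varepsilon$.

On $\mathcal S$, the planner buys $k=n$ times if $b\le0$, and $k=\min\{n,\lceil B/b\rceil\}$ times otherwise. At $\tilde\theta$ this costs at most $2B$. It then deploys $a=\hat\theta/\|\hat\theta\|$, where $\hat\theta=(b,\theta_2+h)$ and $h\sim N(0,1/k)$ is the error of the sample mean.

The loss $\|\tilde\theta\|-\langle\tilde\theta,a\rangle$ is at most $2|h|$. For $b>0$ it also equals
$$
\tfrac12\|\tilde\theta\|\,\big\|a-\tilde\theta/\|\tilde\theta\|\big\|^2\le2h^2/b.
$$
Use the first bound if $k=n$ and the second otherwise. In both cases the expected deployment regret is at most $2B$. Hence $\mathrm{OPT}(\mathcal S)\le4B+\varepsilon\le5B$.

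**The online learner.** At $\theta=(\frac12,0)$ each purchase costs $\frac12$, so at most two are made in expectation. The KL divergence from the law of the prefix to its law under $\theta^\pm=(\frac12,\pm\frac14)$ is then at most $1/16$. The laws under $\theta^+$ and $\theta^-$ thus overlap in mass at least $1/2$.

For every $a$, the deployment regrets at $\theta^+$ and $\theta^-$ sum to at least $B^2(\sqrt5/2-1)\ge B^2/10$. One of their expectations is therefore at least $B^2/40$. ∎

## D Proof of Theorem 4

### D.1 Proof of part (a)

**The algorithm.** Let $D=\dim_E(\mathcal F,T^{-1/2})$, $\bar W=136(D+1)\ell\log T$ and $\beta=1/(56B)$. Then $v=15\bar W\log T$. Let $L_t(f)$ be the total squared error of $f$ on the observations before task $t$. Starting from $\mathcal F_0=\mathcal F$, define
$$
\mathcal F_t=\Big\{f\in\mathcal F_{t-1}:L_t(f)\le\min_{g\in\mathcal F}L_t(g)+4\ell\Big\},\qquad w_t(a)=\max_{f,g\in\mathcal F_t}(f-g)^2(z(a)).
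$$
Let $R_t(f)=\sum_{s\le t}\Delta_s(p_s;f)$. The algorithm chooses $p_t$ to minimize the convex function
$$
p\mapsto\log\sum_{f\in\mathcal F_t}e^{\beta(R_{t-1}(f)+\Delta_t(p;f))}-\frac{\ell}{\bar W}\,w_t(p). \tag{9}
$$
It acts arbitrarily if $\mathcal F_t$ is empty. The first term is the exponential potential of online load balancing (Aspnes et al., 1997), with hypotheses in the role of machines.

**Step 1: concentration.** Let $f_0$ be the truth, $z_s=z(a_s)$, and $\eta_s$ the noise. For $h=f-f_0$, the processes
$$
\exp\sum_s\big(\tfrac12h(z_s)\eta_s-\tfrac18h(z_s)^2\big)\qquad\text{and}\qquad\exp\sum_s\big(\tfrac12w_s(p_s)-w_s(a_s)\big)
$$
are supermartingales. Except with probability $(|\mathcal F|+1)e^{-\ell}\le T^{-2}$, they all stay below $e^\ell$. Fix such a trajectory. Then
$$
L_t(f)-L_t(f_0)\ge\tfrac12\sum_{s<t}h(z_s)^2-4\ell.
$$
Hence $f_0\in\mathcal F_t$, and $\sum_{s<t}(f-f_0)^2(z_s)\le16\ell$ for all $f\in\mathcal F_t$.

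We now use the counting argument of Russo and Van Roy. Let $f_t\in\mathcal F_t$ maximize $|(f-f_0)(z_t)|$, and put $y_t=(f_t-f_0)^2(z_t)$. For $x\ge1/T$, place the indices with $y_t>x$, in order, into $\lfloor16\ell/x\rfloor+1$ bins. Index $t$ can always join a bin whose points contribute at most $x$ to $\sum_s(f_t-f_0)^2(z_s)$. Each bin is then an eluder sequence, so there are at most $(16\ell/x+1)D$ such indices.

Integrating over $x\in[1/T,1]$ gives $\sum_ty_t\le1+17D\ell\log T$. Since $w_t(a_t)\le4y_t$,
$$
\sum_tw_t(p_t)\le2\sum_tw_t(a_t)+2\ell\le\bar W. \tag{10}
$$

**Step 2: a stopped planner.** With the trajectory fixed, $\mathcal F_t$ and $w_t$ are deterministic. Run under $f_0$ an independent planner with noise variance $v$ and worst-case regret at most $2B$. Let $b_t$ be its options, and define the decreasing events
$$
E_t=\Big\{\sum_{s<t}w_s(b_s)\le3\bar W\Big\}.
$$
We claim that for every $f$,
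$$
\sum_{t:\,f\in\mathcal F_t}\mathbb E_{f_0}\big[\mathbf 1_{E_t}\Delta_t(b_t;f)\big]\le7B. \tag{11}
$$

Let $\Lambda_t$ be the log-likelihood ratio of $f_0$ to $f$ on the planner's data before task $t$. Let $Q_t=\sum_{s<t}(f-f_0)^2(z(b_s))$. With $k=4\log T$, the process $\exp(k\Lambda_t-k(k+1)Q_t/(2v))$ is a martingale under $f_0$. So except with probability $T^{-2}$, for all $t$,
$$
\Lambda_t\le\frac{k+1}{2v}Q_t+\frac12.
$$
If $f\in\mathcal F_t$ and $E_t$ holds, then $Q_t\le3\bar W$, and the right side is at most $1$. A change of measure gives
$$
\mathbb E_{f_0}[\mathbf 1\{\Lambda_t\le1\}\Delta_t(b_t;f)]\le e\,\mathbb E_f[\Delta_t(b_t;f)].
$$
Total regret never exceeds $T^2$. The left side of (11) is therefore at most $2eB+1\le7B$.

**Step 3: movement of the weights.** Define
$$
A_t=\sum_{f\in\mathcal F_t}e^{\beta R_t(f)},\qquad A_t^-=\sum_{f\in\mathcal F_t}e^{\beta R_{t-1}(f)},\qquad\omega_t(f)=\frac{\mathbf 1\{f\in\mathcal F_t\}e^{\beta R_t(f)}}{A_t}.
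$$
Let $h_t=\beta\sum_f\omega_t(f)\Delta_t(p_t;f)$, $H_t=\sum_{s\le t}h_s$ and $c_t=\log(A_{t-1}/A_t^-)\ge0$. Jensen's inequality gives $0\le\log(A_t/A_t^-)\le h_t$. Therefore
$$
0\le\beta R_t(f_0)\le\log A_t\le\log|\mathcal F|+H_t-\sum_{s\le t}c_s. \tag{12}
$$
On $\mathcal F_t$ we have $\log(\omega_t/\omega_{t-1})\le\beta\Delta_t(p_t;f)+c_t$. Using $1-1/x\le\log x$, we obtain $\sum_f(\omega_t(f)-\omega_{t-1}(f))_+\le h_t+c_t$. With (12), this yields
$$
\sum_f\max_{s\le t}\omega_s(f)\le1+\log|\mathcal F|+2H_t\le\ell+2H_t. \tag{13}
$$

**Step 4: induction.** We show that $\mathbb P_{f_0}(E_t)\ge1/2$ for all $t$. This is clear for $t=1$. Suppose it holds up to $t$, and for $s\le t$ let $q_s$ be the law of $b_s$ given $E_s$. By (11),
$$
\sum_{s\le t:\,f\in\mathcal F_s}\Delta_s(q_s;f)\le14B=\frac1{4\beta}\quad\text{for every }f.
$$
First-order optimality in (9) gives
$$
h_s+\frac\ell{\bar W}w_s(q_s)\le\beta\sum_f\omega_s(f)\Delta_s(q_s;f)+\frac\ell{\bar W}w_s(p_s).
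$$
Sum over $s\le t$ and apply (10) and (13):
$$
H_t+\frac\ell{\bar W}\sum_{s\le t}w_s(q_s)\le\frac{\ell+2H_t}4+\ell.
$$
Thus $H_t\le5\ell/2$ and $\sum_{s\le t}w_s(q_s)\le5\bar W/4$.

If $E_{t+1}$ fails, then $\sum_{s\le t}\mathbf 1_{E_s}w_s(b_s)>3\bar W$. This sum has mean at most $5\bar W/4$, so the failure probability is at most $5/12$. This closes the induction.

Finally, (12) gives $R_N(f_0)\le7\ell/(2\beta)=196\,\ell B$. The exceptional event of Step 1 adds at most $1$ to the expected regret. ∎

### D.2 Proof of part (b)

Let $D$ be the minimum in the statement, and suppose that $12288\,v\rho^3<D$. Take $f_0,\dots,f_D$ and $z_1,\dots,z_D$ as in Definition 4. Put
$$
\epsilon_i=|(f_i-f_0)(z_i)|,\qquad g_{ij}=(f_i-f_0)^2(z_j)/\epsilon_j^2\quad(j<i).
$$
Every row of $(g_{ij})$ sums to at most $1$. So the set $I$ of indices $j\le D$ whose column sum is at most $2$ has $|I|\ge D/2$.

Let $K=1024\,v\rho^2$ and $n_j=\lceil K/\epsilon_j^2\rceil\le2K/\epsilon_j^2$. *Block $j$* consists of $n_j$ tasks. Each offers a blank option with reward $0$, or a measurement at $z_j$ with reward $-1/(2n_j)$.

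The sequence $\mathcal S_0$ lists the blocks $j\in I$ in increasing order. For $i\in I$, the sequence $\mathcal S_i$ stops after block $i$ and adds a deployment with two blank options. Their rewards are
$$
0\qquad\text{and}\qquad\frac{16\rho}{\epsilon_i}\Big(f(z_i)-\frac{f_0(z_i)+f_i(z_i)}2\Big).
$$
These sequences are admissible. Since $K\le D/12$, each has at most $D^2/(6\epsilon^2)+1\le T$ tasks. All gaps are at most $16\rho/\epsilon\le D/\epsilon\le T$.

**The planner.** Clearly $\mathrm{OPT}_v(\mathcal S_0)=0$. On $\mathcal S_i$, the planner buys only block $i$, at cost $1/2$, and then acts greedily for the sample mean. Its deployment regret is at most $(16\rho/\epsilon_i)\sqrt{v/n_i}\le1/2$. So $\mathrm{OPT}_v(\mathcal S_i)\le1$.

**The online learner.** Let $N_j$ be its expected number of purchases in block $j$ under $f_0$. This number is the same on every sequence containing that block. Put $x_j=N_j\epsilon_j^2$.

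On $\mathcal S_i$, the hypotheses $f_0$ and $f_i$ favor opposite deployment options, and the wrong option costs $8\rho$. The error probability is thus at most $1/8$ under each. By Pinsker's inequality, the KL divergence from the law of the history under $f_0$ to its law under $f_i$ is at least $1$. By the chain rule, this means
$$
x_i+\sum_{j\in I,\,j<i}g_{ij}x_j\ge2.
$$
Summing over $i\in I$ and using the column bound gives $3\sum_{j\in I}x_j\ge2|I|\ge D$. The regret on $\mathcal S_0$ under $f_0$ is then
$$
\sum_{j\in I}\frac{N_j}{2n_j}\ge\sum_{j\in I}\frac{x_j}{4K}\ge\frac D{12K}>\rho,
$$
which contradicts the assumed guarantee. ∎
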